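# Reservation Price Policies for Noisy Prototyping with Budgets and Dynamic Fidelity Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** Bhaskaran and Erat (2024) show that a reservation price policy is optimal for sequential prototyping with noisy tests, provided that each prototype's measurement technology is fixed and any set of tests may be run. We ask how much of this result survives when the firm chooses technologies as it goes and tests compete for limited resources. **Methodology and Results:** Prototypes are independent, each is tested at most once, and the feasible sets of tests form an arbitrary family closed under taking subsets. We prove that choosing the best feasible set in advance and running the reservation price policy on it earns at least $40/61>0.655$ of the fully dynamic optimum. The best earlier guarantee that we know of at this generality is $1/2$. Our constant is within $0.011$ of the best possible, because the ratio can fall below $2/3$ even under a single budget constraint. The proof rests on a new inequality for the expected maximum of adaptively sampled random variables. **Managerial Insights:** In this model, the freedom to revise the test plan can raise expected profit by slightly more than 50%, but never by more than 52.5%.

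**Keywords:** testing, fidelity, search, budget constraints, adaptivity gap

## 1 Introduction

A firm that evaluates prototypes has to decide which designs to test, how precisely to test them, and when to stop. Theorem 1 of Bhaskaran and Erat (2024) gives a simple answer when the precision of each test is fixed beforehand. Each prototype receives a fidelity-adjusted reservation price, and the firm tests in decreasing order of these prices. It stops when its best posterior mean reaches the next price.

Two features of practice fall outside that theorem. First, the firm can choose the precision of a test after seeing earlier results. Bhaskaran and Erat study this choice for two prototypes. Second, tests draw on shared resources such as laboratory time and user panels, so running one test may rule out another. With either feature, the best next test can depend on what has been observed.

### Testing under a Budget: An Illustrative Example

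A firm has three weeks of laboratory time and can launch only a design that it has tested. Tests have no other cost.

- Design A takes one week. It is worth 1 with probability $1/2$, and 0 otherwise.
- Design B takes two weeks and is certain to be worth 1.
- Design C takes two weeks. It is worth 10 with probability $1/20$, and 0 otherwise.

Committing to A and B earns 1, and committing to A and C earns 0.975. A flexible firm tests A, then turns to B if A fails and to C if A succeeds. It earns 1.225.

The example raises two questions:

1. How much of the dynamic optimum can a reservation price policy on a fixed test plan guarantee?
2. How large can the benefit of revising the plan be?

We make two contributions. First, we prove a guarantee of $40/61$ for arbitrary menus of measurement technologies and arbitrary constraints closed under taking subsets. We impose no assumption on distributions beyond independence and finite means. The theorem contains that of Bhaskaran and Erat as the case of fixed technologies and no constraint.

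Second, we show that little room for improvement remains. The worst-case ratio $\alpha^*$ of the best fixed plan to the dynamic optimum satisfies
$$0.6557<\tfrac{40}{61}\le\alpha^*<0.6666<\tfrac23 .$$
For Gaussian values and noise, the worst-case ratio lies between $40/61$ and $2/3$. We do not determine either ratio exactly.

Related work is reviewed in §2, and the model and main theorem appear in §3. In §4 we state the inequality behind the theorem and show its limits. Two extensions follow in §5, and §6 concludes.

## 2 Review of Related Literature

### 2.1 Prototyping and test fidelity

Loch et al. (2001) compare parallel and sequential testing with imperfect tests, and Erat and Kavadias (2008) study learning across designs. Bhaskaran and Erat (2024) reduce search with noisy measurements to the model of Weitzman (1979) by replacing each value with its posterior mean. We use the same reduction.

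### 2.2 Search theory and adaptivity gaps

Reservation price policies can be suboptimal once an alternative can be approached in two ways. This already happens if a box may be selected without inspection (Doval, 2018), and finding the optimal policy is then NP-hard (Fu et al., 2023). Approximation guarantees are therefore the natural target.

The closest earlier result combines two papers. Singla (2018) studies Pandora's problem under constraints closed under taking subsets. Using the capped values of Kleinberg et al. (2016), he reduces it to a problem with free observations. For that problem, Bradac et al. (2019), improving on Gupta et al. (2017), prove that adaptivity gains a factor of at most 2 for every monotone submodular objective. Together these results give the guarantee $1/2$.

The factor 2 is tight for submodular objectives, but the example of Bradac et al. adds up several rewards. We show that for the maximum, which is the objective of a firm launching one product, the factor lies in $(1.5,\,1.525]$.

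Under matroid constraints, Asadpour and Nazerzadeh (2016) obtain the guarantee $1-1/e\approx0.632$. Beyhaghi and Kleinberg (2019) apply this to optional inspection, and Chawla et al. (2025) prove the same constant for general inspection processes with no constraint linking the inspections. Our guarantee exceeds $1-1/e$ without any matroid assumption. We make no claim that it is the strongest available for special families, such as menus alone or a cap on the number of tests.

The capped-value reduction in our Claims 1 and 2 is due to the authors above. Induction on the root of a decision tree is used by Bradac et al., and our examples share their pattern of testing until a first success and then switching. The new ingredients are the change of units in §4.1, the explicit bound that closes the induction, and the examples in §4.2.

## 3 General Model of Constrained Experimentation

There are $N$ prototypes. Prototype $i$ has an integrable true value $P_i$ and a menu $\mathcal E_i$ of tests, which may be infinite. Test $e\in\mathcal E_i$ costs $w_e\ge0$ and returns a measurement $m_e$. Its *fidelity-adjusted value* is the posterior mean
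$$Q_e=E[P_i\mid m_e].$$
Values and measurements that belong to different prototypes are independent.

A family $\mathcal F$ of sets of tests, called *plans*, describes what is feasible. We assume that $\emptyset\in\mathcal F$, that every subset of a plan is a plan, and that a plan contains at most one test of each prototype. The tests in a plan may be run in any order. This covers budgets on any number of resources with known requirements, quotas on technologies, and incompatibilities between tests.

The firm runs tests one at a time, and the set of tests it has run must remain in $\mathcal F$. When it stops, it launches one tested prototype or takes the outside option 0. To permit launch without testing, add a free, uninformative test to the menu.

### Formulation and Analysis of Search with Dynamic Fidelity Choice

Let $S$ be the set of tests run so far, and let $y\ge0$ be the *incumbent*, the largest of 0 and the observed values $Q_e$. The available tests are $A(S)=\{e\notin S:S\cup\{e\}\in\mathcal F\}$. The optimal continuation payoff satisfies
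$$V(S,y)=\max\Big\{y,\ \sup_{e\in A(S)}\big(E\,V(S\cup\{e\},\max\{y,Q_e\})-w_e\big)\Big\}.$$
The *dynamic optimum* is $V^*=V(\emptyset,0)$.

Define the reservation price and the capped value of a test by
$$R_e=\inf\{r:E(Q_e-r)^+\le w_e\},\qquad K_e=\min\{Q_e,R_e\}.$$
Then $E(Q_e-R_e)^+=w_e$. A free test may have $R_e=+\infty$.

The *reservation price policy on a plan $S$* lists the tests of $S$ in nonincreasing order of $R_e$. It stops as soon as the incumbent is at least the next reservation price, or when the list ends. Put
$$W(S)=E\max\big(\{0\}\cup\{K_e:e\in S\}\big),\qquad W^*=\sup_{S\in\mathcal F}W(S).$$
With finite menus, some plan attains $W^*$.

**Theorem 1.** *In the model above:*

*(i) The reservation price policy on a plan $S$ earns $W(S)$, and it is optimal among policies that use only tests in $S$.*

*(ii) In the dynamic problem, stopping at $(S,y)$ is optimal if and only if $y\ge R_e$ for every $e\in A(S)$.*

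*(iii) The best fixed plan satisfies*
$$\frac{40}{61}\,V^*\le W^*\le V^*.$$
*Moreover, if $\bar R=\sup_eR_e$ is positive and finite, then*
$$V^*\le\Big(1+t-\frac{19}{40}t^2\Big)W^*,\qquad\text{where } t=1-\frac{W^*}{\bar R}.$$

Proofs are in the Technical Appendix. Parts (i) and (ii) follow from standard arguments, and part (iii) is the new result.

When each menu has one test and every set of tests is feasible, part (i) is Theorem 1 of Bhaskaran and Erat. Part (ii) shows that their stopping rule remains exactly optimal in the general model. Part (iii) bounds what is lost by also keeping their predetermined order of tests. Its second bound shows that the relative loss vanishes as the value of the best plan approaches the highest reservation price.

## 4 Structural Properties of Committed Testing

### 4.1 An Inequality for Adaptive Testing

After costs are absorbed into capped values, a dynamic policy becomes a decision tree and a fixed plan becomes a path in that tree.

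A *test tree* $T$ is a finite binary tree in which each internal node has a label $(\ell,p)$, with $\ell\ge0$ and $p\in[0,1]$. The node *succeeds* with probability $p$, independently of all other nodes. It yields $\ell$ on success and 0 on failure. One child corresponds to success and the other to failure. We compare two quantities:

- $Y_T$ is the largest yield seen by starting at the root and following the outcomes.
- $B(T)$ is the maximum, over root-to-leaf paths, of the expected largest yield on the path. Here all nodes of the path are sampled without conditioning on their outcomes.

An empty maximum is 0. Fix $c=19/40$. For $0\le k\le z$ and $s\ge0$, define
$$\Delta(z,k,s)=\begin{cases}0,& z\le s,\\ t\,(z-k),& s<z\text{ and }k\ge s,\\ t^2\,[\,z+c(s-k)\,],& s<z\text{ and }k\le s,\end{cases}\qquad t=1-\frac sz. \tag{1}$$
The last two formulas agree at $k=s$, because $z-s=tz$.

**Theorem 2.** *If a test tree satisfies $B(T)\le s$, then for all $0\le k\le z$,*
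$$E\big(z-\max\{k,Y_T\}\big)^+\ge\Delta(z,k,s). \tag{2}$$
*In particular, $E\,Y_T\le\frac{61}{40}B(T)$.*

Inequality (2) bounds from below the expected shortfall from a target $z$ for a firm that starts with incumbent $k$. We need all targets at once in order to close the induction.

To see why, let $X$ be the yield of the root. On a fixed path, a later value $v$ adds only $L(v)=E(v-X)^+$ to what the root provides. If later values are measured in the units $L$, the constraint on paths keeps its form, with a smaller bound. In the same units, the shortfall from one target becomes a weighted sum of shortfalls from two targets. The induction hypothesis then applies to each.

### 4.2 Limits of a Fixed Plan

An instance has a *single budget* if each test uses a known amount of one resource, and a set of tests is feasible exactly when its total use is within a given limit. An instance is *Gaussian* if each true value is normal and each measurement equals the true value plus independent normal noise.

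**Theorem 3.** *The following hold for instances with a single budget and one test per prototype.*

*(i) There is an instance with $W^*<0.6666\,V^*$.*

*(ii) For every $\varepsilon>0$, there is a Gaussian instance with positive test costs and $0<W^*\le(\frac23+\varepsilon)V^*$.*

In both constructions the firm screens designs until one succeeds, and then spends the remaining budget on a follow-up test. Part (ii) uses long shots as follow-ups. In part (i), a firm whose first success is late and mediocre uses its follow-up to seek a modest improvement. This small extra gain takes the ratio below $2/3$.

## 5 Extensions

### 5.1 Repeated Measurements

Suppose that menus are finite and that each test is a *protocol* of successive measurements. Formally, a protocol is a finite Markov chain without cycles, with a nonnegative cost for each step. Its terminal state determines the posterior mean, and the prototype can be launched only once that state is reached. The firm may suspend a protocol and resume it later. The set of protocols that it starts must belong to $\mathcal F$.

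**Proposition 1.** *In this setting, there is a plan on which the Gittins index policy earns at least $40/61$ of the dynamic optimum.*

### 5.2 Constraints on the Order of Free Tests

If tests use resources but have no monetary cost, feasibility may also depend on their order. A family of sequences is *prefix-closed* if it contains every initial segment of each of its members. Precedence and routing constraints are examples.

**Proposition 2.** *Consider finitely many independent, nonnegative, integrable random variables, which may be observed at no cost along any sequence in a prefix-closed family. The optimal adaptive expected maximum is at most $61/40$ times that of the best fixed sequence. For some instances the ratio exceeds $1.5003$.*

## 6 Discussion and Conclusions

For independent prototypes that are each tested at most once, reservation prices remain useful when fidelity is chosen dynamically and tests compete for resources. They determine exactly when to stop. Applied to the best fixed plan, they earn more than 65.5% of the dynamic optimum under any constraint closed under taking subsets. No guarantee for fixed plans can reach two thirds.

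Several questions remain. The exact worst-case ratio is open, and so is whether it equals $2/3$ in the Gaussian model. Our result shows that a good plan exists, but finding the best one is a separate optimization problem for which we give no efficient algorithm. Correlated prototypes and random resource requirements are also outside the model.

## References

Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. *Management Science* **62**(8) 2374–2391.

Beyhaghi, H., R. Kleinberg. 2019. Pandora's problem with nonobligatory inspection. *Proc. ACM EC*. arXiv:1905.01428.

Bhaskaran, S., S. Erat. 2024. Optimal prototyping with noisy measurements. Working paper, November 6.

Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. *Proc. APPROX/RANDOM*. arXiv:1902.01461.

Chawla, S., D. Christou, T. Dang. 2025. Commitment gap via correlation gap. arXiv:2508.20246.

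Chawla, S., D. Christou, A. Harlev, Z. Scully. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

Doval, L. 2018. Whether or not to open Pandora's box. *Journal of Economic Theory* **175** 127–158.

Erat, S., S. Kavadias. 2008. Sequential testing of product designs: Implications for learning. *Management Science* **54**(5) 956–968.

Fu, H., J. Li, D. Liu. 2023. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *Proc. STOC*. arXiv:2207.09545.

Gupta, A., H. Jiang, Z. Scully, S. Singla. 2019. The Markovian price of information. *Proc. IPCO*.

Gupta, A., V. Nagarajan, S. Singla. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proc. SODA*. arXiv:1608.00673.

Kleinberg, R., B. Waggoner, E. G. Weyl. 2016. Descending price optimally coordinates search. *Proc. ACM EC*.

Loch, C. H., C. Terwiesch, S. Thomke. 2001. Parallel and sequential testing of design alternatives. *Management Science* **47**(5) 663–678.

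Singla, S. 2018. The price of information in combinatorial optimization. *Proc. SODA*. arXiv:1711.00405.

Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* **47**(3) 641–654.

## Technical Appendix

### Proof of Theorem 1

Part (iii) uses Theorem 2, which is proved independently below. Define the value of the problem in which capped values are observed for free:
$$U(S,y)=\max\Big\{y,\ \sup_{e\in A(S)}E\,U(S\cup\{e\},\max\{y,K_e\})\Big\}.$$
Plans have at most $N$ tests, so we may use backward induction on $|S|$. It shows that $U(S,\cdot)$ and $V(S,\cdot)$ are finite, nondecreasing and 1-Lipschitz.

**Claim 1.** $V(S,y)\le U(S,y)$.

*Proof.* We have $0\le\max\{y,Q_e\}-\max\{y,K_e\}\le(Q_e-R_e)^+$, and the right side has mean $w_e$. By backward induction and the Lipschitz property,
$$E\,V(S\cup\{e\},\max\{y,Q_e\})-w_e\le E\,U(S\cup\{e\},\max\{y,K_e\}).$$
Take the supremum over $e$. ■

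**Claim 2.** The reservation price policy on $S$ earns $W(S)$.

*Proof.* Whether test $e$ is run is independent of $Q_e$. Hence the expected payoff is unchanged if we charge $(Q_e-R_e)^+$ for each test run, in place of $w_e$. If no test is run, all reservation prices are at most 0, and both the payoff and $W(S)$ are 0.

Otherwise, let $e$ be the last test run and $y<R_e$ the incumbent just before it. Every earlier test $j$ has $Q_j\le y<R_e\le R_j$. It therefore incurs no charge and has $K_j=Q_j$. The payoff net of charges is
$$\max\{y,Q_e\}-(Q_e-R_e)^+=\max\{y,K_e\}.$$
Every test $j$ that is not run has
$$K_j\le R_j\le\min\{R_e,\max\{y,Q_e\}\}=\max\{y,K_e\}.$$
So the net payoff is the largest of 0 and all capped values in $S$. ■

*Part (i).* If $\mathcal F$ consists of the subsets of $S$, backward induction gives $U(\emptyset,0)\le W(S)$. Claims 1 and 2 then prove (i). Claim 2 also gives $W^*\le V^*$ for every $\mathcal F$.

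*Part (ii).* If $y<R_e$ for an available test $e$, then $E(Q_e-y)^+>w_e$. Running $e$ and then stopping is strictly better than stopping now.

Conversely, suppose $y\ge R_e$ for all $e\in A(S)$. Because $\mathcal F$ is closed under taking subsets, any test available later is also available now. No future capped value can exceed $y$, so $U(S,y)=y$. Claim 1 gives $V(S,y)=y$.

**Claim 3.** For every $\varepsilon>0$ there is a test tree $T$ with $B(T)\le W^*$ and $E\,Y_T\ge U(\emptyset,0)-\varepsilon$, all of whose yields are at most $\max\{\bar R,0\}$.

*Proof.* Put $\eta=\varepsilon/(2N)$ and build a decision tree starting from $(\emptyset,0)$. At state $(S,y)$, stop if $U(S,y)=y$. Otherwise, choose a test $e$ within $\eta$ of the supremum defining $U(S,y)$. Also choose a finitely valued function $\tilde K$ of $K_e$ with
$$0\le\tilde K\le K_e^+,\qquad E(K_e^+-\tilde K)\le\eta.$$
Branch on the values of $\tilde K$ that have positive probability, and continue from $(S\cup\{e\},\max\{y,\tilde K\})$.

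Each level loses at most $2\eta$, by the Lipschitz property. We obtain a finite tree whose expected largest observation is at least $U(\emptyset,0)-\varepsilon$. The tests on each path form a plan.

It remains to make the tree binary. If $\tilde K$ has positive values $\ell_1>\dots>\ell_m$, replace its node with a chain of nodes labeled
$$\big(\ell_j,\ \Pr(\tilde K=\ell_j\mid\tilde K\le\ell_j)\big),\qquad j=1,\dots,m.$$
Success at node $j$ leads to the subtree for $\ell_j$, and failure leads to the next node of the chain. Failure at every node leads to the subtree for 0, or to a leaf if there is no such subtree.

This preserves the law of the largest observation. The largest yield of a whole chain has the law of $\tilde K$, and a path uses only an initial segment of each chain it meets. Hence each path has expected largest yield at most $W(S)$ for some plan $S$. ■

*Part (iii).* Claims 1 and 3 and Theorem 2 give $V^*\le\frac{61}{40}W^*+\varepsilon$ for every $\varepsilon>0$.

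Now let $0<\bar R<\infty$, so that $W^*\le\bar R$. Apply (2) to the tree of Claim 3 with $z=\bar R$, $k=0$ and $s=W^*$. Since $z(1-t)=s$,
$$E\,Y_T\le z-t^2(z+cs)=s\,(1+t-ct^2). \tag{A.1}$$
Let $\varepsilon\to0$ in Claim 3 and use Claim 1. ■

### Proof of Theorem 2

We use two immediate properties of (1):
$$\Delta(z,z,s)=0,\qquad \Delta(z,k,s)\le z-k.$$
In the third case of (1), the inequality follows from $t^2z\le z-s$ and $ct^2\le1$.

**Claim 4.** Let $0\le s<z$ and $0\le k\le\ell\le z$, with $\ell>0$. Let $D$ be the derivative of $\Delta$ at $(z,k,s)$ in the direction $(-\ell,-k,-\ell)$. Compute it from the applicable formula in (1), or from either formula if $k=s$. Then
$$G:=D+\Delta(z,\ell,s)+\Delta(\ell,k,s)-\Delta(z,k,s)\ge0.$$

*Proof.* The derivative of $t$ in this direction is $t\ell/z$. When $\ell\ge s$, put $r=1-s/\ell$. Then
$$0\le r\le t,\qquad t-r=\frac{s(z-\ell)}{\ell z}.$$

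*Case 1: $s\le k\le\ell$.* The second formula in (1) gives $D=tk(z-\ell)/z$. Therefore
$$G=\frac{tk(z-\ell)}z-(\ell-k)(t-r)=\frac{z-\ell}{z}\Big[(k-s)+ks\Big(\frac1\ell-\frac1z\Big)\Big]\ge0.$$

In the two remaining cases $k\le s$, and the third formula in (1) gives
$$D=t^2\Big[\ell-c(\ell-k)+\frac{2c\ell(s-k)}z\Big].$$

*Case 2: $k\le\ell\le s$.* Here $\Delta(\ell,k,s)=0$ and $\Delta(z,\ell,s)-\Delta(z,k,s)=-ct^2(\ell-k)$. Since $2c<1$,
$$G=t^2\Big[\ell-2c(\ell-k)+\frac{2c\ell(s-k)}z\Big]\ge0.$$

*Case 3: $k\le s\le\ell$.* Here $\Delta(z,\ell,s)=t(z-\ell)$ and $\Delta(\ell,k,s)=r^2[\ell+c(s-k)]$. Using $(1-t)(z-\ell)=\ell(t-r)$, we obtain
$$G=\ell(t^2-rt+r^2)+c\Big[(s-k)\Big(r^2-t^2+\frac{2t^2\ell}z\Big)-t^2(\ell-k)\Big].$$
This is affine in $k$, so it suffices to check $k=s$ and $k=0$.

At $k=s$ we have $\ell-k=r\ell$, and so
$$G/\ell=t^2-rt+r^2-crt^2\ge\big(\tfrac34-c\big)t^2\ge0.$$

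At $k=0$, use $s=(1-r)\ell$ and $s/z=1-t$ to get
$$G/\ell=t^2-rt+r^2+c\,(r^2-r^3+rt^2-2t^3).$$
Write $r=\rho t$ with $\rho\in[0,1]$. Since $t\le1$ and $2-\rho+\rho^3>0$,
$$\frac{G}{\ell t^2}=1-\rho+(1+c)\rho^2-ct\,(2-\rho+\rho^3)\ge\frac{2-21\rho+59\rho^2-19\rho^3}{40}.$$
With $h=\rho-\frac15\le\frac45$, the numerator equals
$$0.008+0.32h+(47.6-19h)h^2\ \ge\ 0.008+0.32h+32h^2=32(h+0.005)^2+0.0072>0.\qquad■$$

**Claim 5.** Under the assumptions of Claim 4, let $p\in[0,1]$ satisfy $p\ell\le s$. For $x\in[0,p]$, put
$$z_x=z-x\ell,\qquad s_x=s-x\ell,\qquad k_x=(1-x)k,\qquad \ell_x=(1-x)\ell.$$
Then
$$(1-p)\,\Delta(z_p,k_p,s_p)+p\,\Delta(z_p,\ell_p,s_p)+p\,\Delta(\ell_p,k_p,s_p)\ge\Delta(z,k,s).$$

*Proof.* Throughout $[0,p]$ we have $0\le k_x\le\ell_x\le z_x$, $s_x\ge0$ and $z_x-s_x=z-s>0$. Also $\ell_x-s_x=\ell-s$. Define
$$a(x)=\Delta(z_x,k_x,s_x),\qquad b(x)=\Delta(z_x,\ell_x,s_x),\qquad d(x)=\Delta(\ell_x,k_x,s_x).$$
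These functions are continuous. Because $k_x-s_x$ is affine in $x$, the interval splits into at most two pieces, on each of which all three are smooth.

For $x<1$, the velocity of $(z_x,k_x,s_x)$ is $(-\ell_x,-k_x,-\ell_x)/(1-x)$. Claim 4 therefore gives, on each piece,
$$(1-x)\,a'(x)\ge a(x)-b(x)-d(x). \tag{A.2}$$

Applying Claim 4 with $k_x$ replaced by $\ell_x$ gives $(1-x)b'\ge b-b-0=0$. If $\ell\le s$, then $d$ is identically zero. If $\ell>s$, applying Claim 4 with $z_x$ replaced by $\ell_x$ gives $(1-x)d'\ge d-0-d=0$.

Thus $b$ and $d$ are nondecreasing, and (A.2) yields
$$\big((1-x)\,a(x)\big)'\ge-b(p)-d(p).$$
Integrating over $[0,p]$ proves the claim. ■

We now prove (2), for all labelings and all $(z,k,s)$, by induction on the number of nodes. It is trivial if $z\le s$. For a leaf it follows from $\Delta\le z-k$.

Assume $s<z$. Truncating all yields at $z$ leaves the left side of (2) unchanged and does not increase $B(T)$. We may therefore assume that all yields are at most $z$.

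Let the root have label $(\ell,p)$ and yield $X$. Let $T_1$ and $T_0$ be its success and failure subtrees. If $\ell\le k$, the root's yield does not affect $\max\{k,Y_T\}$. Both subtrees satisfy $B(T_i)\le s$, so the induction hypothesis gives (2).

Now let $k<\ell\le z$. Since $p\ell\le B(T)\le s$, Claim 5 applies, and we use its notation. Define
$$L(v)=E(v-X)^+=v-p\min\{v,\ell\},\qquad v\ge0.$$
This function is nondecreasing, with $L(0)=0$, $L(k)=k_p$, $L(\ell)=\ell_p$ and $L(z)=z_p$.

Let $T_i'$ be obtained from $T_i$ by replacing each label $(\ell',p')$ with $(L(\ell'),p')$. Then $Y_{T_i'}=L(Y_{T_i})$. If $M$ is the largest yield on a fixed path of $T_i$, then
$$s\ge E\max\{X,M\}=p\ell+E\,L(M).$$
Hence $B(T_i')\le s_p$ for $i=0,1$.

Suppose the root succeeds. The final incumbent is $v=\max\{\ell,Y_{T_1}\}$, and $z-v=z_p-L(v)$. By the induction hypothesis for $T_1'$, this event contributes at least
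$$p\,\Delta(z_p,\ell_p,s_p)$$
to the left side of (2).

Suppose the root fails. The final incumbent is $v=\max\{k,Y_{T_0}\}$, so $L(v)=\max\{k_p,Y_{T_0'}\}$. Checking $v\le\ell$ and $v\ge\ell$ separately gives the identity
$$(1-p)(z-v)=(1-p)\big(z_p-L(v)\big)+p\big(\ell_p-L(v)\big)^+.$$
Apply the induction hypothesis to $T_0'$ twice, with targets $z_p$ and $\ell_p$. Failure of the root then contributes at least
$$(1-p)\,\Delta(z_p,k_p,s_p)+p\,\Delta(\ell_p,k_p,s_p).$$
By Claim 5, the two contributions sum to at least $\Delta(z,k,s)$. This proves (2).

Finally, take $k=0$, $s=B(T)$, and $z$ larger than $s$ and every yield. As in (A.1), $E\,Y_T\le s(1+t-ct^2)$. The last factor is increasing on $[0,1]$, so it is at most $2-c=61/40$. ■

### Proof of Theorem 3

Both instances have screening tests and follow-up tests, indexed by $j\le n$. Each test has its own prototype. The budget is $2^{n+2}$. Screening test $j$ uses $2^j$ units, and follow-up $j$ uses $2^{n+2}-2^{j+1}+1$ units.

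No two follow-ups fit within the budget. Follow-up $j$ fits together with screening tests $1,\dots,j$, but with no later screening test. Thus every plan is contained in one of the feasible plans
$$S_j=\{\text{screening tests }1,\dots,j\}\cup\{\text{follow-up }j\}.$$
Put $p_j=1/(n-j+1)$ and $v_j=1-j/n$. If screening test $j$ succeeds with probability $p_j$, then the first $j$ all fail with probability $v_j$. The first success occurs at any given index with probability $1/n$.

*Part (i).* All tests are free and reveal the true value, so $K_e=Q_e$. Let $u=0.03$, $\theta=0.9$ and $\delta=0.1$. Let $n$ be a multiple of 100, and let $H>1$. Every value is 0 except as follows.

- If $v_j\ge u$, screening test $j$ yields 1 with probability $p_j$. Follow-up $j$ yields $H$ with probability $(v_j-u\delta)/H$.
- If $v_j<u$, screening test $j$ yields $\theta$ with probability $p_j$. Follow-up $j$ yields 1 with probability $\pi_j=\theta v_j/(\theta v_j+u\delta)$.

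Let $W_0=1-u\delta=0.997$. In the first case,
$$W(S_j)\le(1-v_j)+(v_j-u\delta)=W_0.$$
In the second case, the best screening value in $S_j$ is $1$, $\theta$ or $0$, with probabilities $1-u$, $u-v_j$ and $v_j$. The follow-up adds $\pi_j[\delta(u-v_j)+v_j]=\theta v_j$ to its mean. Hence $W(S_j)=1-u+\theta u=W_0$. It follows that $W^*\le W_0$.

Consider the policy that screens until the first success, at index $j$, and then runs follow-up $j$. Screening earns $1-u+\theta u=W_0$ in expectation. The follow-up adds $(v_j-u\delta)(1-1/H)$ in the first case and $\delta\pi_j$ in the second. As $n,H\to\infty$, the expected addition tends to
$$\int_u^1(v-u\delta)\,dv+\delta\int_0^u\frac{\theta v}{\theta v+u\delta}\,dv=\frac{1-u^2}2-u\delta(1-u)+u\delta\Big(1-\frac\delta\theta\ln\frac1\delta\Big).$$
The right side equals $0.49664+0.003\,(1-\tfrac19\ln10)$, which exceeds $0.49887$. For large $n$ and $H$ we therefore have $V^*>1.49587$, and
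$$\frac{W^*}{V^*}<\frac{0.997}{1.49587}<0.66651.$$

*Part (ii).* If $P\sim N(\mu,\sigma^2)$ is measured with noise of variance 1, its posterior mean is normal with mean $\mu$ and variance $\sigma^4/(\sigma^2+1)$. Every nondegenerate normal law can therefore arise as the law of $Q$.

Given $h>0$, $p\in(0,1)$ and $M>0$, let $Q$ be normal with standard deviation $M$ and $\Pr(Q\ge h)=p$. Set the cost to $w=E(Q-h)^+>0$, so that $R=h$. As $M\to\infty$, we have $\Pr(0<Q<h)\to0$. The bounded variable $K^+$ then converges in law to a variable that equals $h$ with probability $p$ and 0 otherwise.

Use only the indices $j\le n-1$. Give screening test $j$ the parameters $(h,p)=(1,p_j)$. Fix their standard deviations so large that the expected largest $K^+$ among the first $j$ is at most $1-v_j+1/n$, for every $j$.

For $H>1$, give follow-up $j$ the parameters $(H,v_j/H)$. Choose its standard deviation, depending on $H$, so that $E\,K^+\le v_j+1/n$. Then $0<W^*\le1+2/n$.

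Now screen until some $Q_j\ge1$, and then run follow-up $j$ if $Q_j<H$. If no screening test succeeds, take the outside option. Given that it is reached, screening test $j$ contributes
$$E[Q_j\mathbf 1_{\{Q_j\ge1\}}]-w_j=p_j.$$
These contributions total $1-1/n$. With incumbent $y<H$, follow-up $j$ adds
$$E(Q-y)^+-E(Q-H)^+\ge(H-y)\Pr(Q\ge H)=v_j(1-y/H).$$
The law of $y$ does not depend on $H$. By dominated convergence, the resulting lower bound on the expected addition tends to $\frac1n\sum_{j<n}v_j=\frac12(1-1/n)$ as $H\to\infty$. Hence
$$\liminf_{H\to\infty}V^*\ge\tfrac32(1-1/n).$$
Take $n$ large, and then $H$ large. ■

### Proof of Proposition 1

We use the following known result (Gupta et al., 2019; Chawla et al., 2024; for (a), see also Lemma 3.1 of Chawla et al., 2025). Consider finitely many independent protocols, of which at most one is selected, and only after it is completed. Each protocol $e$ has a surrogate value $K_e$, determined by its own trajectory, with two properties:

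(a) Every policy earns at most the expected surrogate value of its selection, counted as 0 if it selects nothing.

(b) On any set $S$ of protocols, the Gittins index policy earns $E\max(\{0\}\cup\{K_e:e\in S\})$.

The firm starts at most one protocol per prototype, so we may treat all protocols as independent. By (a), any feasible policy earns at most the expected largest $K_e^+$ among the protocols it starts.

Revealing the whole trajectory of a protocol as soon as it is started can only increase the optimum of this last objective. By independence, that optimum is then $U(\emptyset,0)$, defined with the surrogate values. Claim 3 and Theorem 2 bound it by $\frac{61}{40}\max_{S\in\mathcal F}W(S)$. Property (b) completes the proof. ■

### Proof of Proposition 2

Repeat the construction in Claim 3, recording the sequence of observations made in place of the set $S$. The construction does not use closure under taking subsets, and each path of the resulting tree corresponds to a feasible sequence. Theorem 2 then gives the factor $61/40$. The instance in Theorem 3(i) has free tests and a ratio above $1.49587/0.997>1.5003$. ■
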